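# Two-Way Translations for Cyclic Hoare Proofs, and Relative Completeness for Partial Reverse Hoare Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brotherston, Le, Desai and Oda gave axiomatic and cyclic proof systems for partial and total Hoare logic and for their reverse (incorrectness) counterparts. They translated axiomatic proofs into cyclic ones, and conjectured that their partial reverse system is relatively complete. We show that it is not, whatever loop rules are added, and that its cyclic version is unsound.

We then give revised systems for all four logics, for while programs with binary nondeterministic choice. They are sound, and complete over infinite expressive structures (on the natural numbers, for the total logics). The partial reverse systems need no termination measures or traces. Moreover, axiomatic and cyclic proofs translate into each other with no expressiveness assumption. This holds over every first-order theory whose models are infinite, provided, for the total logics, that it contains Presburger arithmetic. The axiomatic side of this equivalence uses lexicographic measures and, for reverse triples, one non-compositional rule. We show that neither measures of bounded length nor the compositional rules would suffice.

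## 1 Introduction

A Hoare triple $\{P\}\,C\,\{Q\}$ says that running $C$ from a state in $P$ cannot produce a state outside $Q$ [11]. This is partial Hoare logic, PHL. Total Hoare logic, THL, also demands termination. A reverse triple $[P]\,C\,[Q]$ says that every state in $Q$ is produced from some state in $P$ [7, 16]. This is total reverse Hoare logic, TRHL, also called incorrectness logic. Brotherston, Le, Desai and Oda [4] add a partial version, PRHL, in which a divergent run from $P$ is also accepted as a witness.

Each of these logics can be approached in two ways. An *axiomatic* proof handles a loop by an invariant, together with a measure in the total case. A *cyclic* proof executes the program symbolically and links repeated judgements, subject to a condition on its infinite paths. The aim of [4] is to show that validity, axiomatic provability and cyclic provability coincide in all four logics. Completeness for PRHL is left there as a conjecture [4, Theorem 3.8]. Also, the only route from cyclic to axiomatic proofs passes through validity. It therefore needs an expressive assertion language and an oracle for its true entailments, and says nothing about a prover that works in, say, linear arithmetic.

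In this paper we settle the conjecture and supply the missing translation, after revising the systems where necessary.

1. **The conjecture is false.** No additional loop rules can repair it, since sequential composition is already an obstruction (Proposition 3.6). The cyclic PRHL system of [4] is unsound (Example 5.1).

2. **PRHL nevertheless has complete systems without measures.** We give a compositional system (Theorem 3.7) and a cyclic one, both complete over every infinite expressive structure. The cyclic system asks that every cycle contain an *anchor*, a judgement whose precondition describes exactly one state.

3. **Cyclic and axiomatic provability coincide without expressiveness**, in all four logics, by computable translations (Theorem 5.5). Entailments may come from any first-order theory whose models are infinite and which, in the total case, contains Presburger arithmetic. The axiomatic systems here use lexicographic measures, and derive reverse triples by a single non-compositional rule.

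4. **These two features are needed.** Over Presburger arithmetic, no bound on the length of measures suffices (Theorem 6.1). Over an expansion of $(\mathbb N,+)$, ordinary incorrectness logic and cyclic TRHL are equal if multiplication is definable, and incomparable otherwise (Corollary 6.3).

The positive results allow nondeterministic choice, and the counterexamples are deterministic. Figure 1 gives an overview.

| Implication | Logics | Extra assumption | Result |
|---|---|---|---|
| axiomatic $\Leftrightarrow$ cyclic | all four | none | 4.5, 5.4 |
| axiomatic $\Rightarrow$ valid | all four | none | 3.5 |
| valid $\Rightarrow$ axiomatic | all four | expressiveness | 3.5 |
| compositional $\Leftrightarrow$ valid | PRHL, TRHL | expressiveness, for $\Leftarrow$ | 3.7 |

*Figure 1. Overview, under Convention 2.1.*

Section 2 fixes programs and assertions, and Section 3 treats the axiomatic systems. Sections 4 and 5 treat cyclic proofs of Hoare triples and of reverse triples. Section 6 proves the separations, and Section 7 discusses related and future work.

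## 2 Programming language and assertions

Fix a first-order language with equality and a nonempty finite tuple $\bar x$ of *state variables*. All other variables are *ghosts*. Expressions $E$ are terms over $\bar x$, and conditions $B$ are quantifier-free formulas over $\bar x$. A *program* is a finite list of commands
$$x:=E\qquad \mathtt{if}\ B\ \mathtt{then}\ C_1\ \mathtt{else}\ C_2\qquad C_1\oplus C_2\qquad \mathtt{while}\ B\ \mathtt{do}\ C,$$
where $x$ is a state variable and $C,C_1,C_2$ are programs. We write $\mathtt{skip}$ for the empty list and ";" for concatenation. The letter $W$ abbreviates $\mathtt{while}\ B\ \mathtt{do}\ C$.

Every nonempty program has one or two *moves* $m=(G_m,f_m,K_m)$, each consisting of a guard, a tuple of terms and a remaining program.

| Program | Moves |
|---|---|
| $x:=E;K$ | $(\mathit{true},\ \bar x[E/x],\ K)$ |
| $(\mathtt{if}\ B\ \mathtt{then}\ C_1\ \mathtt{else}\ C_2);K$ | $(B,\ \bar x,\ C_1;K)$ and $(\neg B,\ \bar x,\ C_2;K)$ |
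| $(C_1\oplus C_2);K$ | $(\mathit{true},\ \bar x,\ C_1;K)$ and $(\mathit{true},\ \bar x,\ C_2;K)$ |
| $W;K$ | $(B,\ \bar x,\ C;W;K)$ and $(\neg B,\ \bar x,\ K)$ |

The set $\mathrm{cl}(C)$ of programs reachable from $C$ by zero or more moves is finite, by induction on $C$.

A *state* in a structure $\mathfrak A$ assigns values to $\bar x$. There is a transition $(K,s)\to(K_m,f_m(s))$ whenever $m$ is a move of $K$ and $s$ satisfies $G_m$. A *run* is a maximal sequence of transitions. It is either infinite or *ends in* a state $s'$, by reaching $(\mathtt{skip},s')$. We say that $C$ *can diverge* from $s$ if it has an infinite run from $s$.

*Assertions* are first-order formulas. For a valuation $\eta$ of the ghosts, $P^\eta$ is the set of states satisfying $P$. A formula or term is *state-free* if no state variable occurs free in it. We fix a theory $T$ and write $P\models Q$ when $P\to Q$ holds in all models of $T$. An oracle for entailment in $\mathfrak A$ corresponds to taking $T=\mathrm{Th}(\mathfrak A)$.

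**Convention 2.1.** All models of $T$ are assumed infinite. We treat two cases together.

- In the *total case*, $T$ contains Presburger arithmetic, the theory of $(\mathbb N,0,1,+,\dot-,\le)$. A model is *admissible* if it is *standard*, meaning an expansion of this structure. A *rank* is a tuple of some length $d\ge1$, and $\prec$ is the strict lexicographic order.
- In the *partial case*, every model of $T$ is admissible. Ranks are empty tuples, and $\bar\beta\prec\bar\alpha$ means *true*.

**Definition 2.2 (Expressiveness).** A structure is *expressive* if, for every program $C$ over any tuple of state variables, the relations "some run of $C$ from $r$ ends in $s$" and "$C$ can diverge from $r$" are definable.

For deterministic programs this is Cook's notion [5]. A standard structure is expressive exactly when multiplication is definable in it. One direction holds because a program computes multiplication. For the other, addition and multiplication let us code finite sequences of transitions, and by König's lemma $C$ can diverge exactly when there are such sequences of every length.

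## 3 Hoare logic and reverse Hoare logic

Write $r\rightsquigarrow_C s$ if some run of $C$ from $r$ ends in $s$ or, in the partial case only, $C$ can diverge from $r$. Besides Hoare and reverse triples, we use auxiliary *existential triples* $\langle P\rangle\,C\,\langle Q\rangle$.

**Definition 3.1 (Validity).** A triple is *valid* in $\mathfrak A$ if the corresponding statement holds for every $\eta$.

- $\{P\}\,C\,\{Q\}$: every run of $C$ from $P^\eta$ ends in $Q^\eta$ or, in the partial case, is infinite.
- $\langle P\rangle\,C\,\langle Q\rangle$: from every state in $P^\eta$, some run of $C$ ends in $Q^\eta$ or, in the partial case, is infinite.
- $[P]\,C\,[Q]$: for every $s\in Q^\eta$ there is $r\in P^\eta$ with $r\rightsquigarrow_C s$.

If all the free variables of a Hoare or reverse triple are put into $\bar x$, this is exactly validity in the sense of [4]. Ghosts are thus needed only inside proofs, where they keep substitution sound for PRHL. For example, $[x=z]\ \mathtt{while}\ x=0\ \mathtt{do}\ \mathtt{skip}\ [\mathit{true}]$ is valid in PRHL when $z$ is a state variable, but its instance with $1$ for $z$ is not.

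### 3.1 Provability in the four logics

The rules for Hoare triples are as follows.

$$\frac{}{\{P\}\,\mathtt{skip}\,\{P\}}\,(\text{Skip})\qquad
\frac{}{\{Q[E/x]\}\,x:=E\,\{Q\}}\,(:=)\qquad
\frac{\{P\}\,C_1\,\{R\}\quad\{R\}\,C_2\,\{Q\}}{\{P\}\,C_1;C_2\,\{Q\}}\,(\text{Seq})$$

$$\frac{P'\models P\quad\{P\}\,C\,\{Q\}\quad Q\models Q'}{\{P'\}\,C\,\{Q'\}}\,(\models)\qquad
\frac{\{P\wedge B\}\,C_1\,\{Q\}\quad\{P\wedge\neg B\}\,C_2\,\{Q\}}{\{P\}\,\mathtt{if}\ B\ \mathtt{then}\ C_1\ \mathtt{else}\ C_2\,\{Q\}}\,(\text{If})$$

$$\frac{\{P_1\}\,C_1\,\{Q\}\quad\{P_2\}\,C_2\,\{Q\}}{\{P_1\wedge P_2\}\,C_1\oplus C_2\,\{Q\}}\,(\text{Choice})\qquad
\frac{\{I(\bar\alpha)\wedge B\}\,C\,\{\exists\bar\beta\prec\bar\alpha.\,I(\bar\beta)\}}{\{\exists\bar\alpha.\,I(\bar\alpha)\}\,W\,\{\exists\bar\alpha.\,I(\bar\alpha)\wedge\neg B\}}\,(\text{Inv})$$

Here $\bar\alpha$ and $\bar\beta$ are tuples of ghosts denoting ranks. In the partial case (Inv) is Hoare's loop rule. In the total case it is a convergence rule in the style of Harel [10], and the measure rule of [4] is the instance $I(\alpha)=(P\wedge t=\alpha)$.

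Existential triples have the same rules, except that the conclusion of (Choice) has precondition $P_1\vee P_2$. Reverse triples have one rule, in which $\bar y$ is a tuple of ghosts not free in $P$ or $Q$:
$$\frac{\langle R\rangle\,C\,\langle\bar x=\bar y\rangle\qquad Q[\bar y/\bar x]\models\exists\bar x.\,(P\wedge R)}{[P]\,C\,[Q]}\,(\text{Rev})$$

**Definition 3.2 (Provability).** A triple is *provable* if it is derivable by these rules, all read in the partial case or all in the total case.

Our translations pass through annotations in the sense of Floyd [8].

**Definition 3.3 (Annotation).** An *annotation* of $\{P\}\,C\,\{Q\}$ is a family of assertions $I_K(\bar\alpha)$ indexed by programs, all but finitely many of them *false*. The rank variables $\bar\alpha$ are not free in $P$ or $Q$, and:

- (A1) $P\models\exists\bar\alpha.\,I_C(\bar\alpha)$.
- (A2) $I_{\mathtt{skip}}(\bar\alpha)\models Q$.
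- (A3) For $K\ne\mathtt{skip}$, with $m$ ranging over the moves of $K$,
$$I_K(\bar\alpha)\models\bigwedge_m\big(G_m\to\exists\bar\beta\prec\bar\alpha.\,I_{K_m}(\bar\beta)[f_m/\bar x]\big).$$

For $\langle P\rangle\,C\,\langle Q\rangle$, replace $\bigwedge_m(G_m\to\cdots)$ by $\bigvee_m(G_m\wedge\cdots)$.

The two forms of (A3) agree unless $K$ begins with a choice.

**Lemma 3.4.** *A Hoare or existential triple is provable if and only if it has an annotation. Proofs and annotations can be computed from each other.*

*Proof.* ($\Rightarrow$) We build an annotation $J$ by induction on the proof, describing the total case. In the partial case, erase all ranks and join entries for the same program by disjunction. Entries not mentioned are *false*. Rank variables can be renamed, and ranks padded on the right with zeros. So we may assume that the annotations $I^1,I^2$ of two premises share fresh rank variables.

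**Case (Skip), (:=), ($\models$):** For (Skip), put $J_{\mathtt{skip}}(0)=P$. For (:=), put $J_{x:=E}(1)=Q[E/x]$ and $J_{\mathtt{skip}}(0)=Q$. For ($\models$), keep the annotation of the premise.

**Case (If), (Choice):** Put $J_K(0,\bar\alpha)=I^1_K(\bar\alpha)\vee I^2_K(\bar\alpha)$ for all $K$. At the program of the conclusion, place its precondition with rank $(1,\bar0)$. Condition (A3) for this entry follows from (A1) for the premises. For the other entries it is inherited.

**Case (Seq):** Put $J_{K;C_2}(1,\bar\alpha)=I^1_K(\bar\alpha)$ for $K\neq\mathtt{skip}$, and $J_K(0,\bar\alpha)=I^2_K(\bar\alpha)$ for all $K$. For nonempty $K$, the moves of $K;C_2$ are those of $K$ with $C_2$ appended. So the conditions are inherited, except when a move finishes $K$ or $C_1$ is empty. Both situations are covered by
$$I^1_{\mathtt{skip}}(\bar\alpha)\models R\models\exists\bar\beta.\,J_{C_2}(0,\bar\beta).$$

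**Case (Inv):** Let $H_K(\bar\gamma)$ annotate the premise. These assertions may contain $\bar\alpha$ free. Put
$$J_W(\bar\alpha,1,\bar0)=I(\bar\alpha),\qquad J_{K;W}(\bar\alpha,0,\bar\gamma)=H_K(\bar\gamma)\quad(K\ne\mathtt{skip}),$$
and let $J_{\mathtt{skip}}(\bar0,0,\bar0)$ be the postcondition of the conclusion. Leaving the loop lowers the rank to zero. Entering a nonempty body lowers the middle component, and a move within the body lowers $\bar\gamma$. Finishing the body, or entering an empty one, is covered by
$$H_{\mathtt{skip}}(\bar\gamma)\models\exists\bar\beta\prec\bar\alpha.\,J_W(\bar\beta,1,\bar0).$$

($\Leftarrow$) Let $I$ be an annotation. Call a state-free formula $\varphi(\bar\beta)$ *downward closed* if $\varphi(\bar\beta)\wedge\bar\gamma\prec\bar\beta\models\varphi(\bar\gamma)$, and put $I^\varphi_K=\exists\bar\beta.\,(\varphi(\bar\beta)\wedge I_K(\bar\beta))$. We show by induction on $D$ that
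$$\{I^\varphi_{D;K}\}\ D\ \{I^\varphi_K\}$$
is provable for all $K$ and all downward closed $\varphi$, and likewise for existential triples.

The empty list needs only (Skip), and a list of several commands follows by (Seq). For an assignment, (A3) and downward closure give $I^\varphi_{x:=E;K}\models I^\varphi_K[E/x]$. For a conditional they give $I^\varphi_{D;K}\wedge B\models I^\varphi_{C_1;K}$ and $I^\varphi_{D;K}\wedge\neg B\models I^\varphi_{C_2;K}$. For a choice they give $I^\varphi_{D;K}\models I^\varphi_{C_1;K}\wedge I^\varphi_{C_2;K}$, with $\vee$ in the existential case. Each time, the matching rule, ($\models$) and the induction hypothesis finish the case.

For $D=W$, take fresh $\bar\alpha$ and put
$$J(\bar\alpha)=\varphi(\bar\alpha)\wedge I_{W;K}(\bar\alpha),\qquad\psi(\bar\beta)=\varphi(\bar\beta)\wedge\bar\beta\prec\bar\alpha.$$
Then $\psi$ is downward closed, and $J(\bar\alpha)\wedge B\models I^\psi_{C;W;K}$ by (A3). The induction hypothesis proves $\{I^\psi_{C;W;K}\}\,C\,\{I^\psi_{W;K}\}$, whose postcondition is equivalent to $\exists\bar\beta\prec\bar\alpha.\,J(\bar\beta)$. Hence (Inv) gives $\{I^\varphi_{W;K}\}\,W\,\{I^\varphi_{W;K}\wedge\neg B\}$. By (A3), this postcondition entails $I^\varphi_K$.

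Finally take $D=C$, $K=\mathtt{skip}$ and $\varphi=\mathit{true}$, and use (A1) and (A2). ∎

**Theorem 3.5 (Soundness and relative completeness).** *A provable triple is valid in every admissible model. If $\mathfrak A$ is admissible and expressive and $T=\mathrm{Th}(\mathfrak A)$, then every triple valid in $\mathfrak A$ is provable.*

*Proof.* Take an annotation of a provable Hoare triple. By (A1) and (A3), each configuration on a run from $P^\eta$ satisfies its assertion, with decreasing ranks. If the run ends, it ends in $Q^\eta$ by (A2). In the total case it must end, since $\prec$ is well-founded on $\mathbb N^d$. For an existential triple, (A3) lets us choose a run with the same properties. For (Rev), let $s\in Q^\eta$ and give $\bar y$ the value $s$. The entailment supplies $r\in P^\eta$ satisfying $R$, and the other premise gives $r\rightsquigarrow_C s$.

For completeness, a valid Hoare or existential triple has the following annotation, for $K\in\mathrm{cl}(C)$. All runs are runs of $K$ from $\bar x$.

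| | Partial: $I_K$ | Total: $I_K(\alpha)$ |
|---|---|---|
| Hoare | every finite run ends in $Q$ | every run ends in $Q$ within $\alpha$ transitions |
| Existential | some run is infinite or ends in $Q$ | some run ends in $Q$ within $\alpha$ transitions |

These assertions are definable, by expressiveness in the partial case and by coding in the total case. Conditions (A2) and (A3) are immediate. Condition (A1) is validity, together with König's lemma for total Hoare triples. For a valid reverse triple, apply (Rev) with a formula $R$ defining $\bar x\rightsquigarrow_C\bar y$. ∎

### 3.2 Compositional provability in reverse Hoare logic

The system of [4, Figure 4] uses reverse triples only. Apart from its loop rules, it has the rules (RSkip), (R:=), (RSeq), (R$\models$), (RIf1), (RIf2), (Sub) and (Disj) displayed below. There, $x'$ is left free in (R:=), and substitution applies to variables outside the program. Let $\Omega$ be $\mathtt{while}\ 0=0\ \mathtt{do}\ \mathtt{skip}$.

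**Proposition 3.6 (The conjecture fails).** *Over $\mathbb N$, the triple $[\mathit{true}]\ \Omega;x:=0\ [x=1]$ is valid in PRHL. It is not derivable in the system of [4], even after adding arbitrary rules whose conclusions concern a single while loop.*

*Proof.* The triple is valid because $\Omega$ diverges.

By induction on derivations, every derivable $[P]\,\mathtt{skip}\,[Q]$ has $Q\models P$. A second induction shows that $Q\models x=0$ whenever $[P]\,C\,[Q]$ is derivable and the last command of $C$ is $x:=0$. This is clear for the assignment axiom. It is preserved by consequence and disjunction, and by substitution, which does not touch $x$. In (RSeq), either the second program ends in $x:=0$, or it is $\mathtt{skip}$ and the first program does. In the latter case we use the first induction. No rule for a loop or conditional has such a conclusion. Since $x=1\not\models x=0$, the result follows. ∎

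The loop rules of [4] need strengthening too. Each concludes a triple that is witnessed by zero iterations. All the rules are therefore sound for total validity when loops are made to block whenever their guard holds. So $[x=0]\ \mathtt{while}\ x=0\ \mathtt{do}\ x:=1\ [x=1]$ is not derivable in either reverse system as printed there.

Our *compositional system* has the following rules.

$$\frac{}{[P]\,\mathtt{skip}\,[P]}\,(\text{RSkip})\qquad
\frac{}{[P]\,x:=E\,[\exists x'.\,P[x'/x]\wedge x=E[x'/x]]}\,(\text{R}{:=})$$

$$\frac{[P]\,C_1\,[R]\quad[R]\,C_2\,[Q]}{[P]\,C_1;C_2\,[Q]}\,(\text{RSeq})\qquad
\frac{P\models P'\quad[P]\,C\,[Q]\quad Q'\models Q}{[P']\,C\,[Q']}\,(\text{R}{\models})\qquad
\frac{[P]\,C_i\,[Q]}{[P]\,C_1\oplus C_2\,[Q]}\,(\text{RChoice})$$

$$\frac{[P\wedge B]\,C_1\,[Q]}{[P\wedge B]\,\mathtt{if}\ B\ \mathtt{then}\ C_1\ \mathtt{else}\ C_2\,[Q]}\,(\text{RIf1})\qquad
\frac{[P\wedge\neg B]\,C_2\,[Q]}{[P\wedge\neg B]\,\mathtt{if}\ B\ \mathtt{then}\ C_1\ \mathtt{else}\ C_2\,[Q]}\,(\text{RIf2})$$

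$$\frac{[P]\,C\,[Q]}{[P[\bar t/\bar z]]\,C\,[Q[\bar t/\bar z]]}\,(\text{Sub})\qquad
\frac{[P_1]\,C\,[Q_1]\quad[P_2]\,C\,[Q_2]}{[P_1\vee P_2]\,C\,[Q_1\vee Q_2]}\,(\text{Disj})\qquad
\frac{[P]\,C\,[Q]}{[\exists\bar z.\,\varphi\wedge P]\,C\,[\exists\bar z.\,\varphi\wedge Q]}\,(\text{Ghost})$$

$$\frac{\begin{array}{c}[\bar x=\bar u]\ C\ [S(\bar u,\bar x)]\\ J(\bar u,\bar x,\bar\alpha)\models\big(\neg B(\bar u)\wedge\bar x=\bar u\big)\vee\big(B(\bar u)\wedge\exists\bar v\,\exists\bar\beta\prec\bar\alpha.\ S(\bar u,\bar v)\wedge J(\bar v,\bar x,\bar\beta)\big)\end{array}}{[\bar x=\bar u]\ W\ [\exists\bar\alpha.\,J(\bar u,\bar x,\bar\alpha)]}\,(\text{RLoop})$$

$$\frac{[\bar x=\bar u]\ C_1\ [\varphi]}{[\bar x=\bar u]\ C_1;C_2\ [\varphi]}\,(\text{RDiv, partial case only})$$

Here $\bar z$ and $\bar u$ are tuples of ghosts, and $\bar t$ and $\varphi$ are state-free. In (RLoop), $\bar\alpha$ is disjoint from $\bar u$ and not free in $S$, and $\bar v,\bar\beta$ are fresh. In the partial case this rule involves no measure. The rule (Ghost) combines the familiar rules of constancy and auxiliary variable elimination.

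For example, (RLoop) with $S=(\bar x=\bar u)$ and $J=\mathit{true}$ gives $[\bar x=\bar u]\,\Omega\,[\mathit{true}]$ in the partial case. The triple of Proposition 3.6 follows by (RDiv) and (R$\models$).

We write IL for the total system in which (RLoop) is replaced by the usual rule of incorrectness logic [7, 16]:
$$\frac{[I(k)\wedge B]\ C\ [I(k+1)]}{[I(0)]\ W\ [\exists k.\,I(k)\wedge\neg B]}\,(\text{Var})$$
The next theorem is known for IL, which we include for use in Section 6.

**Theorem 3.7 (Soundness and relative completeness).** *The compositional systems for PRHL and TRHL, and IL, are sound in every admissible model. If $\mathfrak A$ is admissible and expressive and $T=\mathrm{Th}(\mathfrak A)$, they derive every reverse triple valid in $\mathfrak A$.*

*Proof.* For soundness, (RSeq) uses the fact that $r\rightsquigarrow_{C_1}r'$ and $r'\rightsquigarrow_{C_2}s$ imply $r\rightsquigarrow_{C_1;C_2}s$. For (Sub) and (Ghost), apply the premise at a modified ghost valuation. For (Var), use induction on $k$. Two of the remaining rules are not immediate.

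**Case (RDiv):** Suppose $\eta$ satisfies $\varphi$, and let $r=\eta(\bar u)$. Then $r\rightsquigarrow_{C_1}s$ for each of the infinitely many states $s$. If $C_1$ could not diverge from $r$, König's lemma would allow only finitely many. So $C_1$ can diverge from $r$, and hence so can $C_1;C_2$.

**Case (RLoop):** Suppose $J(r_0,s,\bar a)$ holds. Repeated use of the two premises gives states $r_0,r_1,\dots$ with $B(r_i)$ and $r_i\rightsquigarrow_C r_{i+1}$, and with decreasing ranks. The sequence is infinite, or stops at $r_n=s$ with $\neg B(s)$. In the total case it stops, and so describes a run ending in $s$. In the partial case, if $C$ can diverge from some $r_i$ satisfying $B$, then the first such $r_i$ is reached by the loop, so $W$ can diverge from $r_0$. Otherwise the sequence describes a run of $W$ that is infinite or ends in $s$.

For completeness, we use induction on the program $D$. Let $M_D(\bar u,\bar x)$ define $\bar u\rightsquigarrow_D\bar x$. It suffices to derive $[\bar x=\bar u]\,D\,[M_D]$ for fresh $\bar u$. Every valid $[P]\,D\,[Q]$ then follows by (Ghost), with $\bar z=\bar u$ and $\varphi=P[\bar u/\bar x]$, and (R$\models$). The axioms handle $\mathtt{skip}$ and assignments.

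**Case conditional, choice:** For a conditional, the triple $[\bar x=\bar u\wedge B]\,C_1\,[B(\bar u)\wedge M_{C_1}]$ and its counterpart for $C_2$ are valid, hence derivable. Combine them by (RIf1), (RIf2) and (Disj). For a choice, $M_D$ is equivalent to $M_{C_1}\vee M_{C_2}$, so use (RChoice) and (Disj).

**Case $C_1;C_2$, both nonempty:** Let $R(\bar u,\bar x)$ say that some run of $C_1$ from $\bar u$ ends in $\bar x$, and put $M=\exists\bar v.\,R(\bar u,\bar v)\wedge M_{C_2}(\bar v,\bar x)$. Both $[\bar x=\bar u]\,C_1\,[R]$ and $[R]\,C_2\,[M]$ are valid, so (RSeq) gives $[\bar x=\bar u]\,D\,[M]$. In the total case, $M_D$ is equivalent to $M$. In the partial case it is equivalent to $M\vee\delta(\bar u)$, where $\delta$ says that $C_1$ can diverge. Since $[\bar x=\bar u]\,C_1\,[\delta(\bar u)]$ is valid, we finish by (RDiv) and (Disj).

**Case $W$:** Apply (RLoop) with $S=M_C$. In the total case, let $J(\bar u,\bar x,\alpha)$ say that some run of $W$ from $\bar u$ ends in $\bar x$ after $\alpha$ iterations. In the partial case, let $J=M_W$. When $B(\bar u)$ holds, take for $\bar v$ the state after the first iteration of the witnessing run. If that iteration never finishes, take $\bar v=\bar u$. For IL, apply (Var), with $I(k)$ defining the states reached from the precondition by exactly $k$ iterations. ∎

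## 4 Cyclic proofs for Hoare triples

For the move $m$ of an assignment $x:=E$, let $P^m$ be $P[x'/x]\wedge x=E[x'/x]$, where $x'$ is a fresh ghost. For any other move, let $P^m$ be $P\wedge G_m$. The cyclic rules are (Skip), the symbolic execution rule
$$\frac{\{P^m\}\ K_m\ \{Q\}\quad\text{for every move }m\text{ of }K}{\{P\}\ K\ \{Q\}}\,(\text{Exec})\qquad(K\ne\mathtt{skip}),$$
and four *structural rules*: ($\models$), and (Sub), (Disj) and (Ghost) written for Hoare triples. These are the rules of [4], extended with choice, (Disj) and (Ghost).

**Definition 4.1 (Pre-proof, point, step).** A *pre-proof* is a finite rooted graph whose nodes $v$ are labelled by triples $\{P_v\}\,K_v\,\{Q_v\}$. Each node is the conclusion of a rule instance, with one outgoing edge for each premise triple. Equivalently, it is a derivation tree with backlinks, in which buds are identified with their companions.

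In a model of $T$, a *point* is a tuple $(v,s,\eta)$ with $s\in P_v^\eta$. A *step* along an edge from $v$ to $w$ leads from a point $(v,s,\eta)$ to a point $(w,s',\eta')$. We require $s'=s$ and $\eta'=\eta$, except as follows:

- At (Sub), $\eta'$ gives $\bar z$ the values of $\bar t$ under $\eta$.
- At (Ghost), $\eta'$ satisfies $\varphi$ and may differ from $\eta$ on $\bar z$.
- At (Exec) for $x:=E$, we have $s'=f_m(s)$ and $\eta'(x')=s(x)$.

Only finitely many ghosts matter, so points and steps are defined by first-order formulas that do not depend on the model.

**Definition 4.2 (Trace, cyclic proof).** In the total case, each node also carries a finite set of terms. Each edge carries a set of *trace pairs* $t\ge t'$ or $t>t'$, relating a term of its source to a term of its target. Every step along the edge, in every model of $T$, must satisfy these inequalities, with $t$ evaluated before the step and $t'$ after it. This requirement is an entailment.

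A *trace* along a path is a sequence of terms linked by trace pairs. It *progresses* at the strict pairs. Consider the following conditions.

- (E) Every infinite path contains infinitely many symbolic execution nodes.
- (T) Every infinite path has a tail with an infinitely progressing trace.

A pre-proof is a *cyclic proof in PHL* if it satisfies (E), and *in THL* if it satisfies (E) and (T).

Simpson's traces [18], which follow a substitution or descend along an inequality in the current assertion, are of this kind.

**Lemma 4.3.** *Let $(v,s,\eta)$ be a point in a model of $T$.*

1. *Every step to a point $(w,s',\eta')$ has $Q_w^{\eta'}\subseteq Q_v^\eta$.*
2. *If $v$ is an axiom, then $K_v=\mathtt{skip}$ and $s\in Q_v^\eta$.*
3. *If $v$ is structural, there is a step, and it preserves the program and the state.*
4. *If $v$ is an (Exec) node and $s$ satisfies the guard of a move $m$ of $K_v$, there is a step to a point with program $K_m$ and state $f_m(s)$.*

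*Proof.* We inspect the rules. For ($\models$), use its two entailments. For (Disj), choose a disjunct containing $s$. For (Sub), $P_w^{\eta'}=P_v^\eta$ and $Q_w^{\eta'}=Q_v^\eta$. For (Ghost), a step exists by choosing witnesses for $\bar z$, and (1) holds because $\eta'$ satisfies $\varphi$. For (Exec), the new pair satisfies $P^m$, and the postcondition is unaffected because $x'$ is fresh. ∎

We use the following theorem of Lee [12]; see also Ben-Amram [2].

> Let a finite directed multigraph have a finite tuple of variables at each node. Let each edge carry constraints $a\ge b'$ or $a>b'$, from variables of its source to variables of its target. Suppose every infinite path has a tail with a chain of constraints that is strict infinitely often. Then one can compute $d$ and Presburger-definable maps $\rho_v$, from tuples of natural numbers to $\mathbb N^d$, such that $\rho_w(\bar b)\prec\rho_v(\bar a)$ whenever $\bar a,\bar b$ satisfy the constraints of an edge from $v$ to $w$.

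**Lemma 4.4.** *In the total case, if a pre-proof satisfies (T), one can compute formulas assigning a rank to every point, such that in every model of $T$ each step lowers the rank.*

*Proof.* Apply the theorem to the trace pairs. Let the rank of a point at $v$ be $\rho_v$ applied to the values of the terms of $v$. That the $\rho_v$ are functions, and that they decrease, are true Presburger sentences. They therefore hold in all models of $T$. ∎

In the partial case every point has the empty rank, and the conclusion is trivial.

**Theorem 4.5 (Proof translation).** *A triple has a cyclic proof in PHL (respectively THL) if and only if it is provable in PHL (respectively THL). Both translations are computable.*

*Proof.* By Lemma 3.4 we may replace axiomatic proofs by annotations.

($\Rightarrow$) Take a cyclic proof of $\{P\}\,C\,\{Q\}$. Let $I_K(\bar\alpha)$ be a formula saying, of a state $s$ and a ghost valuation $\eta_0$:

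> there is a point $(v,s,\eta)$ of rank $\bar\alpha$ with $K_v=K$ and $Q_v^\eta\subseteq Q^{\eta_0}$.

This is a finite disjunction over $v$, in which $\eta$ is represented by quantified copies of the ghosts. Condition (A1) holds by taking the root and $\eta=\eta_0$.

Now work in any model of $T$, and start from a point witnessing $I_K(\bar\alpha)$. Take steps for as long as the node is structural. By (E) there is no cycle of structural nodes, so this stops. By Lemmas 4.3 and 4.4, the program, the state and the inclusion in $Q^{\eta_0}$ are preserved, and the rank does not increase. If $K=\mathtt{skip}$ we have reached an axiom, so $s\in Q^{\eta_0}$, which is (A2). Otherwise we have reached an (Exec) node. One more step, for each enabled move, gives (A3).

($\Leftarrow$) Take an annotation $I$. In the total case, write $\bar\beta\prec_i\bar\alpha$ for "$\beta_j=\alpha_j$ for all $j<i$, and $\beta_i<\alpha_i$". Then $\prec$ is the disjunction of the $\prec_i$. In the partial case there is a single index $i$, and $\prec_i$ is *true*.

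For each $K\in\mathrm{cl}(C)$, create a node
$$N_K:\quad\{I_K(\bar\alpha)\}\ K\ \{Q\}.$$
By (A1), the root follows from $N_C$ using (Ghost) and ($\models$). By (A2), $N_{\mathtt{skip}}$ follows from an axiom. To every other $N_K$ apply (Exec). By (A3), the precondition of the premise for $m$ entails
$$\bigvee_i\exists\bar\beta.\,\big(\bar\beta\prec_i\bar\alpha\wedge I_{K_m}(\bar\beta)\big).$$
Split this premise into cases by ($\models$) and (Disj). In case $i$, apply (Ghost) with $\varphi=(\bar\beta\prec_i\bar\alpha)$. This leaves $\{I_{K_m}(\bar\beta)\}\,K_m\,\{Q\}$, which follows from $N_{K_m}$ by (Sub). Every cycle passes through some $N_K$ with $K\neq\mathtt{skip}$, so (E) holds.

In the total case, use the trace pairs $\alpha_j\ge\alpha_j$ from $N_K$ up to the (Ghost) node. Across that node, in case $i$, use $\alpha_j\ge\beta_j$ for $j<i$ and $\alpha_i>\beta_i$. Across (Sub), use $\beta_j\ge\alpha_j$. Given an infinite path, let $i$ be the least case occurring infinitely often on it. Once smaller cases have stopped occurring, the $i$-th components form an infinitely progressing trace. So (T) holds. ∎

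## 5 Cyclic proofs for reverse Hoare triples

Let $\mathrm{post}_m(P)$ be $P^m$, with $x'$ existentially quantified in the case of an assignment. It defines the image of $P$ under $m$. The cyclic rules for reverse triples are (RSkip), the structural rules (R$\models$), (Sub), (Disj) and (Ghost), and
$$\frac{[\mathrm{post}_m(P)]\ K_m\ [Q]}{[P]\ K\ [Q]}\,(\text{RExec})\qquad(m\text{ a move of }K).$$

Pre-proofs are defined as before. A *point* is now a tuple $(v,s,\eta)$ with $s\in Q_v^\eta$, so that $s$ is a final state to be accounted for. Steps at structural rules are as in Definition 4.1, and a step at (RExec) changes neither $s$ nor $\eta$. Trace pairs and condition (T) refer to these steps, and Lemma 4.4 holds with the same proof.

In [4], condition (E) alone defines cyclic proofs in PRHL. This is not enough.

**Example 5.1.** Unfolding the loop in $[\mathit{false}]\,\Omega\,[\mathit{true}]$ and applying (R$\models$) returns to the same triple. This pre-proof satisfies (E) and is available in [4]. Its conclusion is invalid, because there is no initial state from which to diverge.

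Requiring satisfiable preconditions would not help. In $[\mathit{true}]\ \mathtt{while}\ 0<x\ \mathtt{do}\ x:=x\mathbin{\dot-}1\ [x=1]$, one iteration takes the precondition to $0<x$ and back to *true*. Yet over $\mathbb N$ the loop always ends with $x=0$.

**Definition 5.2 (Anchor, cyclic proof).** A node $[P]\,K\,[Q]$ is an *anchor* if $Q\models\exists!\bar x.\,P$. We add a third condition.

- (A) Every infinite path contains infinitely many anchors.

A pre-proof, with designated anchors, is a *cyclic proof in PRHL* if it satisfies (E) and (A). It is a *cyclic proof in TRHL* if it also satisfies (T).

For example, if $x$ is the only state variable, $[x=0]\ \Omega;x:=0\ [x=1]$ is an anchor. Unfolding $\Omega$ once and applying (R$\models$) gives a cyclic proof of it in PRHL.

**Lemma 5.3.** *Let $(v,s,\eta)$ be a point of any pre-proof, in a model of $T$.*

1. *If $v$ is an axiom, then $K_v=\mathtt{skip}$ and $s\in P_v^\eta$. Otherwise there is a step from the point.*
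2. *For every step to a point $(w,s,\eta')$ and every $r'\in P_w^{\eta'}$, some $r\in P_v^\eta$ leads to $r'$.*

*Here "$r$ leads to $r'$" means $r'=r$ if $v$ is structural. If $v$ executes the move $m$, it means that $r$ satisfies $G_m$ and $r'=f_m(r)$.*

*Proof.* For structural rules, argue as in Lemma 4.3 with preconditions and postconditions exchanged. For (RExec), use the definition of $\mathrm{post}_m$. ∎

Part (2) recovers states backwards along a path, whereas an annotation must produce them forwards. Anchors reconcile the two directions, because there is only one state to recover at an anchor.

**Theorem 5.4 (Proof translation).** *A reverse triple has a cyclic proof in PRHL (respectively TRHL) if and only if it is provable in PRHL (respectively TRHL), in the sense of Definition 3.2. Both translations are computable.*

*Proof.* ($\Rightarrow$) Take a cyclic proof of $[P]\,C\,[Q]$. Call a node *terminal* if it is an axiom or an anchor. By (A), the non-terminal nodes form an acyclic graph. By recursion over this graph, we define when a state $r$ is *good* for a point $p=(v,s,\eta)$.

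- If $v$ is an axiom, $r$ is good when $r=s$.
- If $v$ is any other anchor, $r$ is good when $r\in P_v^\eta$.
- Otherwise, $r$ is good when $r\in P_v^\eta$ and there is a step from $p$ to some $p'$ such that $r$ leads to a state good for $p'$.

The recursion is over a finite graph, so goodness is defined by a first-order formula at each node. Good states always lie in $P_v^\eta$. Two claims hold in every model of $T$.

*Claim 1. Every point has a good state.* This is clear at an axiom. At an anchor, $s\in Q_v^\eta$ implies that $P_v^\eta$ is a singleton. At other nodes it follows from Lemma 5.3, by induction along the recursion.

*Claim 2. If $r$ is good for $p$ and $v$ is not an axiom, there is a step from $p$ to some $p'$ such that $r$ leads to a state good for $p'$.* At a non-terminal node this is the definition. At an anchor, take any step to a point $p'$, and a state $r'$ good for $p'$ by Claim 1. By Lemma 5.3, some state of $P_v^\eta$ leads to $r'$. That state is $r$, since $P_v^\eta=\{r\}$.

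Take fresh ghosts $\bar y$, and let $I_K(\bar\alpha)$ say:

> $\bar x$ is good for some point $(v,\bar y,\eta)$ of rank $\bar\alpha$ with $K_v=K$.

Put $R=\exists\bar\alpha.\,I_C(\bar\alpha)$. We check that $I$ annotates $\langle R\rangle\,C\,\langle\bar x=\bar y\rangle$. Condition (A1) is trivial. Starting from a witness for $I_K(\bar\alpha)$, apply Claim 2 for as long as the node is structural. By (E) this stops, with the same program, the same good state and no larger rank. If $K=\mathtt{skip}$ we are at an axiom, so $\bar x=\bar y$, which is (A2). Otherwise we are at an (RExec) node, and one more use of Claim 2 gives the existential form of (A3).

By Lemma 3.4, $\langle R\rangle\,C\,\langle\bar x=\bar y\rangle$ is provable. Claim 1 at the root gives $Q[\bar y/\bar x]\models\exists\bar x.\,(P\wedge R)$, so (Rev) applies.

($\Leftarrow$) Suppose $[P]\,C\,[Q]$ follows by (Rev), and let $I$ annotate its premise. Take $\bar u$ and $\bar\alpha$ fresh. Let $I^*_K(\bar u,\bar\alpha)$ be $I_K(\bar\alpha)$ with $\bar u$ substituted for $\bar x$ and, simultaneously, $\bar x$ for $\bar y$. For each $K\in\mathrm{cl}(C)$, create the anchor
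$$N_K:\quad[\bar x=\bar u]\ K\ [I^*_K(\bar u,\bar\alpha)].$$
The entailment in (Rev), together with (A1), gives $Q\models\exists\bar u\bar\alpha.\,(P[\bar u/\bar x]\wedge I^*_C(\bar u,\bar\alpha))$. So the root follows from $N_C$ by (Ghost), with $\varphi=P[\bar u/\bar x]$, and (R$\models$). By (A2), $N_{\mathtt{skip}}$ follows from an axiom.

For $K\ne\mathtt{skip}$, put $\varphi_{m,i}=G_m(\bar u)\wedge\bar\beta\prec_i\bar\alpha$. By (A3),
$$I^*_K(\bar u,\bar\alpha)\models\bigvee_{m,i}\exists\bar\beta.\,\big(\varphi_{m,i}\wedge I^*_{K_m}(f_m(\bar u),\bar\beta)\big).$$
Split $N_K$ into these cases by (R$\models$) and (Disj). In case $(m,i)$, apply (RExec) with $m$. The new precondition is equivalent to $G_m(\bar u)\wedge\bar x=f_m(\bar u)$, which is entailed by $\exists\bar\beta.\,(\varphi_{m,i}\wedge\bar x=f_m(\bar u))$. Hence (R$\models$) and (Ghost) leave
$$[\bar x=f_m(\bar u)]\ K_m\ [I^*_{K_m}(f_m(\bar u),\bar\beta)],$$
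and this follows from $N_{K_m}$ by (Sub). Every cycle contains some $N_K$ and an (RExec) node, so (A) and (E) hold. In the total case, (T) holds with the trace pairs used in Theorem 4.5. ∎

Theorems 3.5, 3.7, 4.5 and 5.4 together give our main result.

**Theorem 5.5.** *Assume Convention 2.1. In each of PHL, THL, PRHL and TRHL, for while programs with binary choice:*

1. *Provability (Definition 3.2) and cyclic provability (Definitions 4.2 and 5.2) coincide, by computable translations.*
2. *Both imply validity in every admissible model of $T$.*
3. *If $\mathfrak A$ is admissible and expressive and $T=\mathrm{Th}(\mathfrak A)$, both coincide with validity in $\mathfrak A$. For the reverse logics they then coincide with compositional provability as well.*

**Remark 5.6.** Soundness in TRHL does not need anchors. In a standard model, (T) makes every maximal sequence of steps end at an axiom, and Lemma 5.3 then yields a run to the given final state. We use anchors in TRHL for the translation to axiomatic proofs, and we do not claim Theorem 5.4 without them.

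## 6 Limits of the translations

We now show why Definition 3.2 uses tuples as measures, and why it uses (Rev). Throughout, $\mathfrak A$ is standard and $T=\mathrm{Th}(\mathfrak A)$. Valid triples for loop-free programs are then provable, and in the reverse case derivable in IL, since the required preconditions and postconditions are first-order definable.

**Theorem 6.1.** *Let $T$ be Presburger arithmetic and let $k\ge2$. There is a deterministic loop $L_k$ with a loop-free body such that $\{\mathit{true}\}\,L_k\,\{\mathit{true}\}$ has a cyclic proof in THL, but no axiomatic THL proof using only ranks of length less than $k$.*

*Proof.* The state variables are $x_1,\dots,x_k$, and the guard is $0<x_1$. The body finds the largest $i$ with $0<x_i$, decrements $x_i$, and copies its new value into $x_{i+1},\dots,x_k$. This lowers $\bar x$ lexicographically. So (Inv) applies with $I(\bar\alpha)=(\bar x=\bar\alpha)$, and Theorem 4.5 gives a cyclic proof.

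On non-increasing tuples, the body computes the lexicographic predecessor among such tuples. The run from $(N,\dots,N)$ therefore visits all $\binom{N+k}{k}$ non-increasing tuples with entries at most $N$.

Any axiomatic proof ends with an instance of (Inv), followed only by ($\models$) and compositions with $\mathtt{skip}$. Let its invariant be $I(\bar\alpha)$, with ranks of length $d$. Then $\exists\bar\alpha.\,I(\bar\alpha)$ holds in every state. Set the other ghosts to $0$, and let $\rho(s)$ be the least rank satisfying $I$ at $s$. The premise of (Inv) is valid, so $\rho$ decreases at every iteration. Hence it is injective on the tuples visited.

Presburger-definable functions are piecewise affine with finitely many pieces, by quantifier elimination. So for some constant $c$, the components of $\rho$ are less than $c(N+1)$ on $[0,N]^k$. Thus $\binom{N+k}{k}\le c^d(N+1)^d$ for all $N$, which forces $d\ge k$. ∎

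For reverse triples we use the state variables $(n,p,q,c)$ and the programs
$$\begin{aligned}
U&=\mathtt{while}\ 0<n\ \mathtt{do}\ (n:=n\mathbin{\dot-}1;\ p:=p+1),\\
D&=\mathtt{while}\ 0<p\ \mathtt{do}\ \big(c:=c+1;\ \mathtt{if}\ 0<q\ \mathtt{then}\ q:=q\mathbin{\dot-}1\ \mathtt{else}\ (p:=p\mathbin{\dot-}1;\ q:=p)\big).
\end{aligned}$$
Both always terminate, so partial and total validity agree for the programs below.

Put $\Delta(a)=a(a+1)/2$. From a state with $q\le p$, the loop $D$ ends with $p=q=0$, having added $\Delta(p)+q$ to $c$. The intervals $[\Delta(a),\Delta(a)+a]$ partition $\mathbb N$. Since $ab=\Delta(a+b)-\Delta(a)-\Delta(b)$, multiplication is definable whenever $\Delta$ is. Consider the valid triples
$$\begin{aligned}
\tau_1&:\quad[p=n\wedge q=0\wedge c=0]\ \ D;\,c:=0\ \ [p=0\wedge q=0\wedge c=0],\\
\tau_2&:\quad[p=0\wedge c=0\wedge q\le n]\ \ U;D\ \ [n=0\wedge p=0\wedge q=0].
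\end{aligned}$$

**Theorem 6.2.** *Suppose that multiplication is not definable in $\mathfrak A$.*

1. *The triple $\tau_1$ has a cyclic proof in TRHL, and hence in PRHL. It is not derivable in IL or in either compositional system, even after adding sound rules whose conclusions concern a single loop.*
2. *The triple $\tau_2$ is derivable in IL. It has no pre-proof that satisfies (E) and has only valid nodes.*

*Proof.* (1) Put $R=\big(q\le p\wedge\bar y=(n,0,0,0)\big)$. The invariant $R\wedge p=\alpha_1\wedge q=\alpha_2$ proves $\langle R\rangle\,D;c:=0\,\langle\bar x=\bar y\rangle$ in the total case. The entailment in (Rev) is witnessed by the state $(y_1,y_1,0,0)$. So $\tau_1$ has a cyclic proof by Theorem 5.4.

Now consider any of the other systems mentioned. We claim that for every derivable $[P]\,D;c:=0\,[Q]$, there is an assertion $S$ such that $[P]\,D\,[S]$ and $[S]\,c:=0\,[Q]$ are both valid. We use induction on the derivation.

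- If (RSeq) splits the program between $D$ and $c:=0$, take its middle assertion.
- For (R$\models$), keep $S$. Do the same if (RSeq) splits off $\mathtt{skip}$, since a valid triple for $\mathtt{skip}$ is an entailment.
- For (Sub), (Disj) and (Ghost), take $S[\bar t/\bar z]$, $S_1\vee S_2$ and $\exists\bar z.\,\varphi\wedge S$ respectively.
- For (RDiv), the program cannot diverge, so the postcondition is unsatisfiable. Take $S=\mathit{false}$.

If $\tau_1$ were derivable, take such an $S$ and set its ghosts to $0$. By the first triple, $S$ contains only states of the form $(a,0,0,\Delta(a))$. By the second, it contains one for every $a$. So $\Delta$ would be definable, a contradiction.

(2) Apply (Var) to $U$ with $I(k)=(p=k\wedge c=0\wedge q\le n+k)$. This gives the postcondition $n=0\wedge c=0\wedge q\le p$. Then apply (Var) to $D$ with $I(k)=(n=0\wedge c=k\wedge q\le p)$. Its premise is valid because every pair with $q\le p$ is the lexicographic predecessor of another such pair, whose first component is positive. Now (RSeq) and (R$\models$) give $\tau_2$.

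Suppose that $\tau_2$ has a pre-proof as described. Put $s_e=(0,0,0,e)$ and $X_a=\{(0,a,b,0):b\le a\}$. Let $\Phi(e,a)$ be a formula saying:

> there is a point $(v,s_e,\eta)$ with $K_v=D$ and $P_v^\eta\subseteq X_a$.

If $\Phi(e,a)$ holds, validity of $v$ gives a run of $D$ from $X_a$ to $s_e$. Hence $\Delta(a)\le e\le\Delta(a)+a$.

We show that every $e$ satisfies $\Phi(e,a)$ for some $a$. Take a maximal sequence of steps from a point at the root with state $s_e$. At each point of the sequence, validity supplies a state in the precondition from which the remaining program ends in $s_e$. By Lemma 5.3, this extends backwards to a run from the precondition of $\tau_2$ to $s_e$, beginning with the moves executed so far. There is only one such run, and it is finite. So the sequence executes finitely many moves, and by (E) it is finite and ends at an axiom.

In particular, the sequence executes the exit move of $U$, say after $a$ iterations. The next node has program $D$. By Lemma 5.3, every state in its precondition arises from the precondition of $\tau_2$ by $a$ iterations of $U$ followed by the exit. All these states lie in $X_a$, so $\Phi(e,a)$ holds.

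As the intervals partition $\mathbb N$, $\Phi(e,a)$ holds exactly when $\Delta(a)\le e\le\Delta(a)+a$. So $\Delta(a)$ is definable as the least $e$ with $\Phi(e,a)$, a contradiction. ∎

**Corollary 6.3.** *For standard $\mathfrak A$ and $T=\mathrm{Th}(\mathfrak A)$, the following are equivalent, where triples range over all tuples of state variables.*

1. *Multiplication is definable in $\mathfrak A$.*
2. *Every triple derivable in IL has a cyclic proof in TRHL.*
3. *Every triple with a cyclic proof in TRHL is derivable in IL.*
4. *Any given one of our axiomatic, compositional or cyclic systems for PRHL or TRHL is complete for $\mathfrak A$.*

*Proof.* Under (1), all these systems are sound and complete, by Theorems 3.7 and 5.5. Suppose (1) fails. Every node of a cyclic proof is itself the root of one, and so is valid. Hence $\tau_2$ has no cyclic proof, and by Theorem 5.4 no axiomatic proof. This refutes (2), and refutes (4) for those systems. The triple $\tau_1$ refutes (3) and the rest of (4). ∎

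Theorem 6.2(2) mentions neither traces nor anchors. So for these rules, no soundness condition that includes (E) and guarantees valid nodes can support a translation from IL when multiplication is not definable. This applies in particular to the variant in Remark 5.6.

## 7 Conclusions and future work

With the revisions made here, the correspondence proposed in [4] holds in all four logics, and its proof-theoretic part does not depend on expressiveness. The suggestion of [4] that PRHL should need no well-founded measure is also correct. The additional ingredient is a way to follow a single state, which (RLoop), (RDiv) and anchors provide.

The closest other work is Oda's [15]. He gives ordinary and cyclic systems for a different logic, also called partial reverse Hoare logic, in which every run ending in $Q$ must start in $P$. He proves them equivalent under a standing expressiveness assumption, and lists the extraction of invariants from cyclic proofs as future work. Translations from cyclic to inductive proofs are known for arithmetic [3, 13, 18] and for abstract cyclic systems [9]. Their targets are predicate logics with induction, whereas ours are fixed program logics whose assertions may be unable to describe runs. The link between cyclic safety proofs and inductive invariants is familiar from software model checking [19].

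Several of our tools are borrowed. For PHL, the passage from annotations to proofs in Lemma 3.4 is the Floyd completeness of Nagasamudram and Naumann [14]. Theorem 3.5 is classical for Hoare triples [5, 10]. Total existential triples are known as Lisbon or sufficient incorrectness triples [1], and Cousot [6] gives a logic that also accepts nontermination. Recording a state in ghost variables, as (Rev) does, is a standard device. Raad, Vanegue and O'Hearn [17] observe that an invariant for reverse triples does not witness divergence, which is the phenomenon in the second part of Example 5.1; they use a separate divergence judgement. The ranks come from [2, 12]. Theorem 6.2(1) follows Wand's method [20] of forcing an undefinable assertion.

Two questions remain. We have no exact axiomatic counterpart, over inexpressive theories, for cyclic TRHL without anchors. Also, recursive procedures make $\mathrm{cl}(C)$ infinite, so extending Theorem 5.5 to them would require a different notion of annotation.
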